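Claude

*Autonomous unpublished manuscript*

UDC 519.6

# On the Roots of the Coiflet Test System for Newton-Type Methods

The wavelet system on which Zhanlav, Chuluunbaatar and Ankhbayar tested their three-step methods is the case $K=1$ of the coiflet equations of order $2K$. For every $K$ and every integer offset, we prove that the system with $6K$ unknowns has exactly $2^K$ complex roots, counted with multiplicity. We also show that the system can hardly be made smaller. With an integer offset, a coiflet filter of order $2K$ has length greater than $6K+1-\log_2 3K$, and at least $6K$ for a set of $K$ of lower density above $0.85$. All roots are proved to be simple in two cases: for Daubechies' offset when $K$ is a power of two, and for all but finitely many complex offsets when $K$ is large. In these cases the three-step methods converge locally to every root, with orders at least four and six.

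**Key words and phrases:** Newton-type methods, simple roots, coiflets, lower bound, $p$-adic absolute value.

## 1. Introduction

High-order methods for a system $F(\mathbf x)=0$ are analyzed near a simple root, that is, a root with nonsingular Jacobian. In [1] the three-step methods

$$\mathbf y_n=\mathbf x_n-F'(\mathbf x_n)^{-1}F(\mathbf x_n),\quad \mathbf z_n=\mathbf y_n-A_n^{-1}F(\mathbf y_n),\quad \mathbf x_{n+1}=\mathbf z_n-A_n^{-1}F(\mathbf z_n) \tag{1}$$

were proposed, with $A_n=F'(\mathbf x_n)$ or $A_n=F'(\mathbf y_n)$. Their only multidimensional test is a wavelet system of six equations from [2]. The orders of (1) follow from classical estimates (see Remark 1), so we ask instead how far this application can be carried.

The test system is the first member of the family

$$\begin{aligned}&\sum_n (n+d)^k h_n=\delta_{k0},\quad \sum_n(-1)^n n^k h_n=0, && k=0,\dots,2K-1,\\ &\sum_n h_nh_{n+2l}=0, && l=K,\dots,3K-1,\end{aligned} \tag{2}$$

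with unknowns $h_0,\dots,h_{6K-1}$ and offset $d$. Up to a recombination of the linear equations, it is obtained for $K=1$, $d=-3$, $x_{n+1}=2h_n$. Reversing the order of the unknowns changes $d=-3$ into $d=-2$.

We write $m^*(z)=m(1/z)$, with no conjugation. A *coiflet filter of order $2K$ with integer offset* is a complex Laurent polynomial $m$ such that

$$m=1+O\big((z-1)^{2K}\big),\quad m=O\big((z+1)^{2K}\big),\quad (mm^*)(z)+(mm^*)(-z)=1. \tag{3}$$

Its length is one plus the difference of its extreme exponents. For real coefficients these are the usual coiflet conditions. For integer $d$, the roots of (2) correspond to the filters $m=\sum h_nz^{n+d}$ (Lemma 1).

Daubechies [3] took $d=-2K$, reduced the problem to $K$ quadratic equations, and solved them for $K\le5$. Non-integer offsets were studied in [4, 5]. In [6] exact values were found for short filters, and lengths up to 14 were reduced to an equation of degree four.

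The zero at $z=-1$, together with orthogonality, forces length at least $4K$. The value $6K$ comes from counting equations. Such a count does not exclude shorter filters, nor does it show that roots exist, are isolated, or are simple. We know of no published proofs of these properties for unbounded $K$.

We prove a lower bound on the length (Theorem 1), find the number of roots (Theorem 2), and prove their simplicity in two infinite families (Theorems 3 and 4). We use a $2$-adic absolute value on $\mathbb C$, a device familiar from Monsky's work [7]. The choice of a prime in Theorem 4 follows Schur's approach to irreducibility.

## 2. Root Analysis

Put
$$t=\frac{2-z-z^{-1}}4,\qquad u=t(1-t),\qquad \omega=\frac{z-z^{-1}}4,$$
so that $\omega^2=-u$. Every Laurent polynomial is uniquely of the form $m=s(t)+\omega y(t)$, with polynomials $s=(m+m^*)/2$ and $y$. We write $\tilde f(t)=f(1-t)$. The first lemma is the reduction of [3] in our notation.

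**Lemma 1.** *For any $d\in\mathbb C$, system (2) generates the same ideal as a system of $5K$ affine and $K$ quadratic equations. For integer $d$ it is equivalent to (3) with $m=\sum h_nz^{n+d}$.*

**Proof.** Let $h=\sum h_nz^n$ and
$$R=(hh^*)(z)+(hh^*)(-z)-1=\sum_{k<3K}R_ku^k.$$
The quadratic expressions in (2) are obtained from $R_K,\dots,R_{3K-1}$ by an invertible triangular matrix. Near $z=1$ put $m=z^dh$. The linear equations in (2) say that $m-1$ and $h(-z)$ vanish there to order $2K$. Under these equations,

$$R=m+m^*-2+(m-1)(m^*-1)+(hh^*)(-z)=m+m^*-2+O(u^{2K}). \tag{4}$$

Hence $R_0,\dots,R_{K-1}$ vanish. Also, $R_K,\dots,R_{2K-1}$ may be replaced by the corresponding coefficients of $m+m^*-2$ in powers of $u$, which are affine in $h$. The quadratic equations left are $R_{2K}=\dots=R_{3K-1}=0$. □

Let $m$ satisfy (3), with any length. The identity in (4) gives $t^{2K}\mid s-1$. The first two conditions in (3) give $(1-t)^K\mid s$ and $u^K\mid y$. Put $\beta=\binom{3K-1}{K-1}$ and $Q=t^{2K}(1-t)^K$. Then $s=s_0+Q\sigma$ for a polynomial $\sigma$, where

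$$s_0=1-2K\beta\int_0^t\tau^{2K-1}(1-\tau)^{K-1}d\tau=1+\sum_{j=1}^K\pm b_jt^{3K-j},\qquad b_j=\frac{2\beta j\binom Kj}{3K-j}. \tag{5}$$

The last condition in (3) becomes

$$\Phi:=1-s^2-\tilde s^2=u(y^2+\tilde y^2). \tag{6}$$

Thus $u^{2K+1}\mid\Phi$, and the coefficient of $t^{2K}$ in $\Phi$ gives

$$a^2=2\big(\beta-\sigma(0)\big),\qquad a:=2\beta+\sigma(1). \tag{7}$$

Extend the $2$-adic absolute value, with $|2|=1/2$, to $\mathbb C$. Let $v(n)$ be the exponent of $2$ in an integer $n$. For $f=\sum f_kt^k$ put $\|f\|_\rho=\max|f_k|\rho^k$. We use the following standard facts [8].

- The norm is multiplicative, and $|f(c)|\le\|f\|_\rho$ for $|c|\le\rho$.
- The least and the greatest index attaining the maximum are the numbers of zeros of $f$ in $|t|<\rho$ and in $|t|\le\rho$, respectively.
- If $f=gP+r$ is division with remainder, and all zeros of $P$ lie in $|t|\le\rho$, then $\|f\|_\rho=\max(\|gP\|_\rho,\|r\|_\rho)$.

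We write $f\equiv g$ if $\|f-g\|_1<1$. Let $\nu(f)$ be the number of zeros of $f$ in $|t|<4$.

**Lemma 2.** *Let $m\ne0$ have length $\ell$. Suppose that $m$ satisfies (3), or that $(mm^*)(z)+(mm^*)(-z)=0$. Then $s\ne0$ and $2\nu(s)\le\ell$.*

**Proof.** Let $M$ be the largest absolute value of a coefficient of $m$. Divide $m$ by such a coefficient, and let $\bar m$ be its image over the residue field, which has characteristic two.

The product $\bar m\bar m^*$ contains only odd powers of $z$. This is clear in the second case. In the first case the even part of $mm^*$ is $1/2$. Since $(z+1)^{2K}\mid m$, we have $1=|m(1)|\le4^{-K}M$. So $|1/2|<M^2$, and the even part disappears on reduction.

Therefore $\bar m\bar m^*$ is an odd polynomial in $z+z^{-1}=(z+1)^2/z$. It follows that $\bar m=(z+1)^eg(z)$ with $g(1)\ne0$, where $e$ is odd and $e\le\ell-1$. Now
$$\bar m+\bar m^*=(z+1)^e\big(g(z)+z^{-e}g(1/z)\big).$$
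At $z=1$ the last factor vanishes and has derivative $-eg(1)\ne0$. So $\bar m+\bar m^*$ vanishes there to order exactly $e+1$.

The powers of $4t$ form an integral basis of the symmetric Laurent polynomials, and $4t$ reduces to $(z+1)^2/z$. Hence this order equals $2\nu(s)$. □

We can now bound the length.

**Theorem 1.** *Let a coiflet filter of order $2K$ with integer offset have length $\ell$. If $\ell<6K$, then there is an integer $j$ with $\ell\ge6K-2j$ and*

$$1\le j\le K,\qquad v(3K-j)\ge2j+1+v(j). \tag{8}$$

*In particular, $\ell>6K+1-\log_2 3K$ for every $K$. Moreover, $\ell\ge6K$ whenever (8) has no solution. This holds for all powers of two and for a set of $K$ of lower density above $0.85$.*

**Proof.** Let $\ell<6K$. By Lemma 2, $\nu:=\nu(s)\le\ell/2<3K$. Also $\nu\ge1$, since $s(1)=0$.

We have $\|Q\sigma\|_4\le\|s\|_4$, and $\nu(Q\sigma)\ge3K$ unless $\sigma=0$. So the term of degree $\nu$ in $Q\sigma$ has norm less than $\|s\|_4$, and the corresponding term of $s_0$ has norm $\|s\|_4$. By (5), $\nu=3K-j$ with $1\le j\le K$, and
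$$\|\sigma\|_4\le4^{-3K}\|s\|_4=4^{-j}|b_j|\le 2^{\,v(3K-j)-2j-1-v(j)}|\beta|.$$

If (8) fails, then $|\sigma(0)|,|\sigma(1)|\le|\beta|/2$. The left side of the equation in (7) then has absolute value at most $|\beta|^2/4$, and the right side exactly $|\beta|/2$. This is impossible, because $0<|\beta|\le1$. So (8) holds, and $\ell\ge2\nu=6K-2j$.

Condition (8) gives $2^{2j+1}<3K$, which proves the logarithmic bound. If $K$ is a power of two, then $v(3K-j)\le v(j)+1$ for $1\le j\le K$, so (8) has no solution.

Finally, for $K\le X$ only $O(\log X)$ values of $j$ occur in (8), and each confines $K$ to one residue class. The exceptional $K$ therefore have upper density at most $\sum_{j\ge1}2^{-2j-1-v(j)}<0.15$. □

The same lemma determines the number of roots.

**Theorem 2.** *For every $K\ge1$ and every integer $d$, system (2) has exactly $2^K$ complex roots, counted with multiplicity.*

**Proof.** We use Bézout's theorem [9]: if the leading forms of a square polynomial system have no common nonzero root, then the number of roots, with multiplicity, is the product of the degrees. We apply it to the system of Lemma 1.

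A common nonzero root of its leading forms gives a Laurent polynomial $m\ne0$ of length at most $6K$ that vanishes to order $2K$ at both $z=1$ and $z=-1$. It also satisfies $t^{2K}\mid s$ and $(mm^*)(z)+(mm^*)(-z)=0$. Thus $u^K\mid y$ and
$$s^2+\tilde s^2+u(y^2+\tilde y^2)=0.$$
It follows that $t^{2K+1}\mid\tilde s^2$. Hence $s$ is divisible by $t^{2K}(1-t)^{K+1}$, which has $3K+1$ zeros in $|t|<4$. But Lemma 2 gives $s\ne0$ and $\nu(s)\le3K$. □

So the least length of a complex coiflet filter with integer offset is exactly $6K$ whenever (8) has no solution.

We turn to simplicity. Let $m$ correspond to a root of (2) with integer $d$, and put $G=y+i\tilde y$. By (6),

$$uG\tilde G=i\Phi. \tag{9}$$

Let $m_1=s_1+\omega y_1$ correspond to a vector in the kernel of the Jacobian, and put $G_1=y_1+i\tilde y_1$. By Lemma 1, $s_1=Q\sigma_1$ and $u^K\mid y_1$. Linearizing (6) and (7) gives

$$u(G_1\tilde G+G\tilde G_1)=i\Phi_1,\qquad \Phi_1:=-2(ss_1+\tilde s\tilde s_1),\qquad \sigma_1(0)+a\sigma_1(1)=0. \tag{10}$$

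We also note that if $s^\circ+\omega y^\circ$ has exponents in $[-3K,3K-1]$, then

$$\deg s^\circ\le3K,\qquad \deg y^\circ\le3K-1,\qquad s^\circ_{3K}=y^\circ_{3K-1}. \tag{11}$$

The last equality of coefficients expresses the absence of $z^{3K}$.

**Theorem 3.** *Let $K\ge2$ be a power of two and let $d$ be a multiple of $K$, for example $d=-2K$. Then all $2^K$ roots of (2) are simple.*

**Proof.** *Step 1: norm estimates.* Since $\|1-2t\|_2=1$, we have $\|\tilde f-f\|_2\le\frac12\|f\|_2$. Since $|1\pm i|=2^{-1/2}$, it follows that

$$\|f\pm i\tilde f\|_2=2^{-1/2}\|f\|_2,\qquad \|f^2+\tilde f^2\|_2=\tfrac12\|f\|_2^2. \tag{12}$$

Put $N(s+\omega y)=\max(\|s\|_2,2\|y\|_2)$. This norm is submultiplicative, because $\|u\|_2=4$. From $z^{\pm1}=1-2t\pm2\omega$ and $z^2-1=4\omega z$ we get $N(z^{\pm1})=1$ and $N(z^2-1)\le1/2$. The identity $z^{2n}-1=(z^n-1)^2+2(z^n-1)$ then gives $N(z^K-1)\le1/K$. Hence $m^\circ=z^{-d-3K}m$ satisfies (11) and

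$$N(m-m^\circ)\le N(m)/K.\tag{13}$$

The quotient of $s^\circ$ by $Q$ is constant, so

$$\|\sigma-\sigma(0)\|_2\le8^{-K}N(m)/K. \tag{14}$$

Both estimates also hold for $m_1$ and $\sigma_1$.

*Step 2: the size of the root.* Since $(1-t)^K\mid s$ and $s(0)=1$, we have $\|s\|_2\ge2^K$. So (6) and (12) give $N(m)=\|s\|_2=2\|y\|_2$.

For $K$ a power of two, $b_K=\beta$ is odd and $|b_j|\le1/2$ for $j<K$. Thus $\|s_0\|_2\le8^K/4$. Put $q=\sigma(0)$, $\varepsilon=\sigma(1)-q$ and $\mu=8^{-K}N(m)$. By (14),
$$|q|\le\mu\le\max(1/4,|q|),\qquad |\varepsilon|\le\|\sigma-q\|_1\le\mu/(2K).$$

Equation (7) reads $a^2+2a=6\beta+2\varepsilon$, with $a=2\beta+q+\varepsilon$. If $|q|>1$, its left side has absolute value $|q|^2$, which exceeds that of the right side. So $|q|\le1$ and $|a^2+2a|=1/2$. Therefore
$$|a|=|q|=\mu=2^{-1/2}.$$

*Step 3: the zeros of $\Phi$.* We have $s\equiv(1+t)^{2K}$ and

$$s'=t^{2K-1}(1-t)^{K-1}\big(-2K\beta+K(2-3t)\sigma+u\sigma'\big). \tag{15}$$

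Since $\|\sigma'\|_1\le|Kq|/2$, this gives $s'/(Kq)\equiv t^{2K}(1+t)^{K-1}$. Differentiating $\Phi$, we obtain

$$\Phi'=2Kq\,u^{2K}\Psi,\qquad \Psi\equiv(1+t)^{K-1}+t^{K-1}, \tag{16}$$

with a polynomial $\Psi$. In particular, $|\Psi(c)|=1$ whenever $|u(c)|<1$.

Write $\Phi=\sum_{n>2K}\varphi_nu^n$. By (16), $|n\varphi_n|\le|2Kq|$. For $2K<n<3K$ we have $|n|\ge2|K|$, and so $|\varphi_n|<1/4$.

In the norm $\|\cdot\|_2$, the polynomial $s$ equals $qt^{3K}$ plus a term of smaller norm. Hence $\Phi=1-(s-\tilde s)^2-2s\tilde s$ equals $-2q^2u^{3K}$ plus a term of smaller norm. Here $|2q^2|=1/4$. Consequently $\varphi_{3K}u^{3K}$ strictly dominates all other terms for $1\le|u|\le4$.

Thus $\Phi$ has $6K$ zeros in $|t|\le2$, and all of them satisfy $|u|<1$. By (16), the zeros $0$ and $1$ have order $2K+1$, and the others are simple. By (9), $G$ has $3K-1$ zeros in this disc. They are $0$ and $1$, each of order $K$, and $K-1$ simple zeros $c$.

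*Step 4: the kernel is zero.* Suppose that $m_1\ne0$, and scale it so that $N(m_1)=N(m)$. The last equation in (10) and (14), with $|a|<1$, give $\|\sigma_1\|_2\le|Kq|$. So $\|s_1\|_2\le N(m)/K$. Hence $\|y_1\|_2=\|y\|_2$, and $\|G_1\|_2=\|G\|_2$ by (12).

By (13), $\|s_1^\circ\|_2\le N(m)/K$. Then (11) shows that the term of degree $3K-1$ in $y_1^\circ$ has norm at most $\|y\|_2/K$. So $y_1$ lies within $\|y\|_2/K$ of a polynomial of degree at most $3K-2$. By (12), $G_1$ lies within $\|G\|_2/K$ of such a polynomial.

Write $G=G_0E$, where $G_0$ is monic and has the $3K-1$ zeros found in Step 3. The remainder $r$ of $G_1$ modulo $G_0$ then satisfies $\|r\|_2=\|G\|_2$.

On the other hand, $ss_1=u^{2K}\sigma_1\,s/(1-t)^K$, and $s/(1-t)^K$ is a polynomial with $\|\cdot\|_1$-norm one. So at each simple zero $c$, (9), (10) and (16) give
$$\left|\frac{G_1(c)}{G'(c)}\right|=\left|\frac{\Phi_1(c)}{\Phi'(c)}\right|\le\frac{\|\sigma_1\|_1}{|Kq|}\le1.$$
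Since $u^K\mid r$, partial fractions give
$$r=\sum_c\frac{G_1(c)}{G'(c)}\,E(c)\,\frac{G_0}{t-c}.$$
As $\|t-c\|_2=2$, we obtain $\|r\|_2\le\frac12\|G\|_2$, a contradiction. □

For the centered offset we can treat all large $K$ by using odd primes.

**Theorem 4.** *Let $K$ be sufficiently large. Then (2) has exactly $2^K$ roots, all simple, for $d=-3K$. The same holds for all but finitely many $d\in\mathbb C$.*

**Proof.** Let $d=-3K$ and fix a root. By (11), $\sigma=q$ is constant. Equation (7) gives $a(a+2)=6\beta$ and $q=a-2\beta$.

*Step 1: choice of a prime.* Every prime $p$ with $2K<p<3K$ divides $\beta$ exactly once. We claim that $|a|<1$ for some such $p$ and some extension of the $p$-adic absolute value to $\mathbb C$.

If $a$ is irrational, it is a quadratic integer of norm $-6\beta$, so every such $p$ works. If $a$ is an integer and the claim fails, all these primes divide the nonzero integer $a+2$. Their product is $e^{K+o(K)}$ by the prime number theorem. But $a+2=O((27/4)^{K/2})$ in ordinary size, and $\sqrt{27/4}<e$. This proves the claim for large $K$.

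We use this absolute value for the rest of the proof. Now $a/\beta\equiv3$ and $q/\beta\equiv1$. From (5) and $s_0(1)=0$ we get $s_0\equiv1-t^p$. Hence
$$s=1-t^p+qg,$$
where $\|g\|_1=1$ and $g$ has leading term $(-1)^Kt^{3K}$. Formula (15) becomes

$$s'=-Ka\,t^{2K-1}(1-t)^{K-1}\big(t+a(1-t)\big). \tag{17}$$

*Step 2: the zeros of $\Phi$.* We have $\Phi\equiv2u^p$ and
$$\frac{\Phi'}{2Ka\,u^{2K}}\equiv(1-t)^{p-K-1}-t^{p-K-1}.$$
So $0$ and $1$ are zeros of order exactly $2K+1$, and all other zeros with $|t|\le1$ are simple.

Suppose that $c$ is a multiple zero with $|c|>1$. By (17), the ratio $\lambda=s'(c)/s'(1-c)$ satisfies $\lambda\equiv\pm1$. The equations $\Phi'(c)=\Phi(c)=0$ give $s(1-c)=\lambda s(c)$ and $(1+\lambda^2)s(c)^2=1$. Thus $|s(c)|=|s(1-c)|=1$.

It follows that $|q||c|^{3K}=|c|^p$. Since $|c^p+(1-c)^p|<|c|^{p-1}$, it also follows that

$$|g(c)+g(1-c)|<|c|^{3K-1}. \tag{18}$$

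For even $K$, the leading term of $g+\tilde g$ is $2t^{3K}$. For odd $K$ we have $p\ne3K-1$, and (5) gives $g_{3K-1}\equiv K-2K/(3K-1)$. Then $g+\tilde g$ has degree $3K-1$ and leading coefficient
$$2g_{3K-1}-3K\equiv-\frac{3K(K+1)}{3K-1}.$$
In both cases the leading coefficient has absolute value one, which contradicts (18). Hence $\Phi/u^{2K+1}$ has only simple zeros.

*Step 3: the kernel is zero.* By (9), $G/u^K$ and $\tilde G/u^K$ are coprime. Also $\deg G=3K-1$, since $q\ne0$.

For a kernel vector, $\sigma_1$ is constant, and (10) gives $(1+a)\sigma_1=0$. So $s_1=0$, and $\deg G_1\le3K-2$ by (11). Now (10) reads $G_1\tilde G=-G\tilde G_1$, which forces $G\mid G_1$. Therefore $G_1=0$ and $m_1=0$. With Theorem 2, this settles $d=-3K$.

*Step 4: other offsets.* For complex $d$ near $-3K$, the $2^K$ simple roots persist by the implicit function theorem. There are no others, because the leading forms in Lemma 1 still have no common nonzero root. By elimination theory, the set of $d$ for which (2) has exactly $2^K$ roots, all simple, is constructible. An infinite constructible subset of $\mathbb C$ has finite complement. □

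**Remark 1.** Near a simple root $\mathbf x^*$, the point $\mathbf w-F'(\mathbf p)^{-1}F(\mathbf w)$ has error
$$O\big((\|\mathbf p-\mathbf x^*\|+\|\mathbf w-\mathbf x^*\|)\,\|\mathbf w-\mathbf x^*\|\big)$$
in the Euclidean norm [10]. So the three stages of (1) have orders at least $2,3,4$ for $A_n=F'(\mathbf x_n)$, and at least $2,4,6$ for $A_n=F'(\mathbf y_n)$. The order five stated in [1] for the second method is thus an underestimate. Under the assumptions of Theorem 3 or 4, these rates hold locally at each of the $2^K$ roots.

## 3. Examples and Comparison

**Example 1.** For the system of [1], equation (7) gives $a=-1\pm\sqrt7$. The system has rational coefficients, so both values occur. By Theorem 2 it has exactly two roots, and both are simple. After reversing the unknowns, this covers Daubechies' offset for $K=1$.

**Example 2.** For $K\le30$, Theorem 1 gives $\ell\ge6K$ except in the five cases of Table 1.

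Table 1

Lower bounds in the exceptional cases with $K\le 30$

| $K$ | 3 | 11 | 19 | 22 | 27 |
|---|---|---|---|---|---|
| Classical bound $4K$ | 12 | 44 | 76 | 88 | 108 |
| Theorem 1 | 16 | 64 | 112 | 128 | 160 |
| Length $6K$ of [3] | 18 | 66 | 114 | 132 | 162 |

**Example 3.** For $d=-3K$ and $K\ge3$, system (2) has no real root. So with the centered indexing of [1], no real iteration can solve it.

Indeed, for a real root, (6) at $t=1/2$ gives $1-s(1/2)\ge1-2^{-1/2}>0.29$. The interpolation conditions on $s$ give
$$s=\sum_{k<2K}\binom{3K}kt^k(1-t)^{3K-k}+aQ.$$
Put $B=\binom{3K}K=3\beta$, so that $a=-1\pm\sqrt{1+2B}$. Then
$$1-s(1/2)\le8^{-K}\Big(\sum_{k\le K}\binom{3K}k+1+\sqrt{1+2B}\Big).$$

For $K=3$ the right side is $144/512<0.29$. For $K\ge4$ the binomial sum is at most $2B$, and $1+\sqrt{1+2B}\le B/10$. Since $B/8^K$ decreases with $K$, the right side is at most $2.1\cdot495/4096<0.26$. In both cases we have a contradiction.

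## 4. Conclusions

For every integer offset, the extension (2) of the test problem in [1] has exactly $2^K$ roots, counted with multiplicity. The length of a coiflet filter with integer offset cannot fall below $6K$ by more than $\log_2 3K$. For a set of $K$ of lower density above $0.85$, it cannot fall below $6K$ at all. Theorems 3 and 4 verify the simple-root hypothesis of [1] for infinite families of these systems.

We have not proved the exact bound $6K$ for those $K$ for which (8) has a solution. Nor have we proved simplicity for Daubechies' offset when $K$ is not a power of two. Apart from Example 3, we do not decide which roots are real.

## References

1. *Zhanlav T., Chuluunbaatar O., Ankhbayar G.* On Newton-Type Methods with Fourth and Fifth-Order Convergence // Bulletin of Peoples' Friendship University of Russia. Series "Mathematics. Information Sciences. Physics". — 2010.
2. *Resnikoff H. L., Wells R. O.* Wavelet Analysis. — Springer, 1998.
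3. *Daubechies I.* Orthonormal Bases of Compactly Supported Wavelets II. Variations on a Theme // SIAM J. Math. Anal. — 1993. — Vol. 24. — Pp. 499–519.
4. *Monzón L., Beylkin G., Hereman W.* Compactly Supported Wavelets Based on Almost Interpolating and Nearly Linear Phase Filters (Coiflets) // Appl. Comput. Harmon. Anal. — 1999. — Vol. 7. — Pp. 184–210.
5. *Wei D., Bovik A. C., Evans B. L.* Generalized Coiflets: A New Family of Orthonormal Wavelets // Proc. Asilomar Conf. on Signals, Systems and Computers. — 1997.
6. *Černá D., Finěk V., Najzar K.* On the Exact Values of Coefficients of Coiflets // Cent. Eur. J. Math. — 2008. — Vol. 6. — Pp. 159–169.
7. *Monsky P.* On Dividing a Square into Triangles // Amer. Math. Monthly. — 1970. — Vol. 77. — Pp. 161–164.
8. *Robert A. M.* A Course in $p$-adic Analysis. — Springer, 2000.
9. *Cox D., Little J., O'Shea D.* Using Algebraic Geometry. — Springer, 2005.
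10. *Ortega J. M., Rheinboldt W. C.* Iterative Solution of Nonlinear Equations in Several Variables. — Academic Press, 1970.
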